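# Trading Time against Ambiguity in Unsupervised Learning of Probabilistic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the log-loss of a probabilistic grammar on unparsed strings is NP-hard. We show that the risk of the best parameters can nevertheless be matched by a model from a larger family, at a cost governed by ambiguity. Take any context-free grammar of size $N$ and any distribution over strings whose derivations have length at most $L$. If each string has at most $d$ derivations, our algorithm reaches excess risk $\epsilon$ in time $(NLd/\epsilon)^{\mathrm{polylog}(NL/\epsilon)}$. With no bound on ambiguity, it reaches $\epsilon$ plus a fraction $\gamma$ of the expected logarithm of the number of derivations, in time $\exp(\mathrm{polylog}(NL/\epsilon)/\gamma)$. Both exponents are optimal up to polylogarithmic factors, unless parity with noise can be learned faster than is now known.

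## 1 Introduction

Cohen and Smith [5] studied risk minimization for a fixed probabilistic grammar under the log-loss, without assuming that the grammar generates the data. Their sample bound for the unsupervised case requires a *derivational condition*, which limits the number of derivations of each string. They point out that one would like to drop this condition, and that the minimization itself is NP-hard (see also [1, 6]). This leaves open when the risk of the best grammar can actually be attained by an algorithm.

We show that the number of derivations controls the answer. For every context-free grammar and every data distribution, polynomial ambiguity permits learning in quasi-polynomial time. For larger ambiguity there is a trade-off between time and risk, which we determine up to polylogarithmic factors in the exponent under a hardness assumption. We need no rank, separation or identifiability conditions. The learner is improper, and this is necessary even when each string has three derivations.

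Earlier algorithms with guarantees restrict the model or the data. Moment methods require nondegenerate parameters or special families of grammars [12, 13], and recent work treats synthetic grammars of uniform depth [16]. For hidden Markov models, short windows give an error proportional to the length of the string [19]; our bound depends on the logarithm of its ambiguity instead. Even the simplest grammars of ambiguity $d$, mixtures of $d$ binary product distributions, have been difficult. The algorithms of [8] and [4] for these take time $(L/\epsilon)^{O(d^3)}$ and $O_d((L/\epsilon)^{O(d^2)})$, and assume that the model is correct. To our knowledge, no guarantee like ours was known for general grammars under the derivational condition.

Several of our tools come from elsewhere. We balance derivations by the depth reduction of [21]. We fit densities given by positive semidefinite quadratic forms [17, 18] and use the optimality condition for likelihood over a convex class [15]. Truncated singular value decompositions of tensors appear in [7, 10] and, for agnostic learning of quantum states, in [2]. Coarse localization followed by a low-degree fit is used for Gaussian mixtures in [9, 20]. Our main new step shows that the *unambiguous fragments* of the observed strings suffice to localize every competitive parameter vector, however ambiguous the strings are.

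We describe grammars in §2 and the learning problem in §3. In §4 we construct the approximations. The main theorem and the lower bounds are in §5, followed by a discussion in §6 and conclusions in §7.

## 2 Probabilistic Grammars

Let $G$ be a context-free grammar whose rules contain $N$ symbols in total. A parameter vector $\theta$ gives each nonterminal a distribution over its rules. The probability $h_\theta(z)$ of a derivation $z$ is the product of its rule probabilities. Let $D_x$ be the set of derivations of the string $x$. For a function $q$ and a set $I$ we write $q(I)=\sum_{z\in I}q(z)$, and we abbreviate $q(D_x)$ to $q(x)$.

Strings are drawn from a distribution $\mathbb P$. We assume only the following.

- **Binary rules.** Each right-hand side has at most two nonterminals. The usual binarization achieves this with polynomial overhead, and preserves both $|D_x|$ and the family of string distributions.
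- **Bounded length.** Each string in the support of $\mathbb P$ has a derivation, and all its derivations use at most $L$ rules, where $L\ge2$.

We first rewrite derivations as trees of logarithmic height.

**Lemma 2.1.** *In time $\mathrm{poly}(N,L)$ one can construct a set of* nodes *and integers $1\le H=O(\log L)$ and $n=\mathrm{poly}(N,L)$ with the following properties.*

*(a) Each node $A$ has a position in the complete binary tree of height $H$, and a finite nonempty set $Z_A$. At height $0$, $Z_A$ is a singleton. Otherwise*
$$Z_A=\bigsqcup_r\ \{r\}\times Z_B\times Z_C ,$$
*where $r$ ranges over the* splits *of $A$, and $B=B(r)$ and $C=C(r)$ are nodes at the two child positions. At the root $S$, $Z_S$ is the set of derivations with at most $L$ rules.*

*(b) Each positive $\theta$ defines distributions $p_A$ on $Z_A$ with $p_A(r,y,y')=\pi_r\,p_B(y)\,p_C(y')$, $\sum_r\pi_r=1$ and $p_S\ge h_\theta$.*

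*(c) For each yield $x$ of a member of $Z_S$, each node $A$ has a family of disjoint nonempty subsets of $Z_A$, its* $x$-items. *Above height $0$, every $x$-item is a disjoint union of sets $\{r\}\times I\times I'$, where $I$ and $I'$ are $x$-items of $B(r)$ and $C(r)$. These unions can be computed from $x$ in polynomial time, and $D_x\cap Z_S$ is an $x$-item of $S$.*

*(d) The numbers of nodes, splits and $x$-items are at most $n$, and so are $H$ and every $\ln|Z_A|$.*

*Proof.* A *context* is a partial derivation with exactly one unexpanded nonterminal, its hole. Group trees into classes by root label and number of rules. Group contexts by these and the label of the hole. Each single rule also forms a class.

In a tree with $j$ rules, take the deepest vertex whose subtree has more than $j/2$ rules. Cut the tree into the context above this vertex, the rule at it, and the subtrees below it. In a context with $j$ rules, take the deepest such vertex on the path to the hole. Cut the context into the context above, the rule, the context below, and the sibling tree if there is one. Then cut the sibling once more, as a tree. Omit empty pieces.

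In both cases there are at most seven pieces. Each is a single rule or has at most $j/2$ rules. A split records the classes of the pieces and how they are attached. The cuts depend only on sizes, so any pieces from the recorded classes assemble into an object with the same split. Each class is therefore a disjoint union of polynomially many products.

Write each product as three levels of binary products. Add a root for the union over lengths, pad with singletons to equal depth, discard empty classes, and copy each node once per position. This gives (a). For (b), normalize the product of rule probabilities on each $Z_A$. At the root, the normalizer is at most one.

The *signature* of a tree is its yield, and that of a context is the pair of strings on either side of its hole. Single rules and padding have empty signatures. An intermediate product has the list of signatures of its factors, which contains at most 14 strings. An $x$-item is the set of all members of $Z_A$ with a given signature consisting of substrings of $x$. A parent's signature is determined by the split and the children's signatures, whose strings it contains as substrings. This gives (c). Since $|x|\le NL$, all the quantities in (d) are polynomial. $\square$

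An element $y\in Z_A$ selects one node $B$ at each position at or below that of $A$. We write $B\in y$, and denote the corresponding part of $y$ by $y_B\in Z_B$. If $y$ lies in an $x$-item, let $\mathrm{amb}(y)$ be the size of that item. By (c),
$$\mathrm{amb}(r,y,y')\ge \mathrm{amb}(y)\,\mathrm{amb}(y'). \tag{1}$$

## 3 The Learning Setting

The learner receives $G$, $L$ and independent strings from $\mathbb P$. It returns a distribution $\hat h$ over derivations, with a procedure for computing $\hat h(x)$. Its *excess risk* is
$$\mathbb E[-\ln \hat h(x)]-\inf_\theta\mathbb E[-\ln h_\theta(x)].$$
The infimum may be taken over positive $\theta$. If $\mathbb P$ is generated by $G$, the excess risk is the Kullback–Leibler divergence from $\mathbb P$ to $\hat h$.

We count operations on real numbers and charge polynomial time for an eigendecomposition. Running time includes drawing the sample. All norms are Euclidean.

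Our only optimization step is empirical risk minimization over the following convex classes. In expectations over a random set $\Gamma$, the empty set contributes zero.

**Lemma 3.1.** *Let $W\subseteq\mathbb R^Z$ have orthonormal basis $\phi=(\phi_1,\dots,\phi_D)$. Let $w$ be a positive distribution on $Z$, the* base, *and let $0<\rho\le1/2$. Put $w^+=(w+|\phi|^2/D)/2$, and define the class of distributions*
$$\mathcal Q=\{(1-\rho)\,\phi^\top\Psi\phi+\rho\,w^+\ :\ \Psi\succeq0,\ \operatorname{tr}\Psi=1\}.$$
*Let $\Gamma\subseteq Z$ be a random set of size at most $d$. With $\mathrm{poly}(D,d,1/\rho,1/\eta,\log(1/\delta))$ samples, operations and evaluations of $\phi$ and $w$, one can find, with probability $1-\delta$, a $q\in\mathcal Q$ such that*
$$\mathbb E\ln\frac{q'(\Gamma)}{q(\Gamma)}\le\eta\qquad\text{for all }q'\in\mathcal Q. \tag{2}$$
*If $\rho=1/2$ and $\eta=1/(16D^2)$, then*
$$q\ge w/4\qquad\text{and}\qquad\mathbb E\,\frac{g^2(\Gamma)}{q(\Gamma)}\le6\|g\|^2\quad\text{for all }g\in W. \tag{3}$$

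*Proof.* For $q\in\mathcal Q$ we have $q(\Gamma)/w^+(\Gamma)=\rho+(1-\rho)\operatorname{tr}(\Psi M_\Gamma)$, where $M_\Gamma\succeq0$ has trace at most $2D$. This ratio lies in $[\rho,2D]$. Its logarithm is concave and $(2D/\rho)$-Lipschitz in $\Psi$, which ranges over a subset of the unit ball of $\mathbb R^{D^2}$. Hoeffding's inequality on a net gives uniform convergence, and projected gradient ascent maximizes the empirical average to the required accuracy. This proves (2).

For (3), let $X=q'(\Gamma)/q(\Gamma)-1\in[-1,4D]$. Apply (2) to $(1-\eta)q+\eta q'$, and use $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. We get $\eta\ge\eta\,\mathbb EX-16\eta^2D^2$, so $\mathbb EX\le2$. For each unit vector $g\in W$, some $q'\in\mathcal Q$ is at least $g^2/2$. $\square$

## 4 Convex Approximations

To use Lemma 3.1, we need a space of moderate dimension that approximates $u_A=\sqrt{p_A}$ for every $\theta$, wherever $\theta$ is competitive on the data. We build it from smaller *reference spaces*, which we then learn.

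### 4.1 Constructing the Approximations

Suppose each node has a reference space $U_A\subseteq\mathbb R^{Z_A}$ that contains the constants and has dimension at most $T$. At height $0$, put $W_A(s)=\mathbb R^{Z_A}$ for all $s$. Above it, put $W_A(0)=U_A$ and
$$W_A(s)=U_A+\bigoplus_r\ \sum_{i+j=s}W_B(i)\otimes W_C(j)\qquad(s\ge1).$$
These spaces increase with $s$ and eventually equal $\mathbb R^{Z_A}$.

**Proposition 4.1.** *If $A$ has height $\ell$ and $s\ge1$, then $\dim W_A(s)\le(3nT)^{\ell s}$.*

*Proof.* By induction, each tensor product has dimension at most $T(3nT)^{(\ell-1)s}$. The total is at most $nT(s+2)(3nT)^{(\ell-1)s}$, and $s+2\le3^s$. $\square$

Fix a positive $\theta$. Define the *defect* of a node and of an element by
$$\Delta_A=\operatorname{dist}^2(u_A,U_A)\in[0,1],\qquad V(y)=\sum_{B\in y}\Delta_B.$$
Defects vanish at height $0$. For $0<\lambda\le1/2$, call a family $f=(f_A)$ *$\lambda$-damped* if there are numbers $c_B\ge\lambda\Delta_B$ such that
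$$f_A(y)=u_A(y)\exp\Big(-\sum_{B\in y}c_B\Big).$$
Such a family satisfies $f_A=e^{-c_A}\bigoplus_r\sqrt{\pi_r}\,f_B\otimes f_C$. Since $0\le f_A\le u_A$, it also satisfies
$$\|u_A-f_A\|^2\le1-\|f_A\|^2. \tag{4}$$
Damped families are well approximated whatever the reference spaces are. For $0<\xi<1$, put $s(\lambda,\xi)=\lceil(24H/\lambda)\ln(1/\xi)\rceil$.

**Proposition 4.2.** *If $f$ is $\lambda$-damped and $s\ge s(\lambda,\xi)$, then $\operatorname{dist}(f_A,W_A(s))\le\xi$ for every $A$.*

*Proof.* Let $\alpha=\lambda/(6H)$. Decompose $f_A=\sum_if_A^{(i)}$ orthogonally, with $f_A^{(i)}$ in $W_A(i)$ and, for $i\ge1$, orthogonal to $W_A(i-1)$. Put $\mu_A=\|f_A\|^2$ and
$$\Phi_A=\sum_i(1+\alpha)^i\|f_A^{(i)}\|^2=\mu_A+\alpha\sum_{i\ge0}(1+\alpha)^i\operatorname{dist}^2(f_A,W_A(i)).$$
The vectors
$$v_i=e^{-c_A}\bigoplus_r\sqrt{\pi_r}\sum_{j\le i}f_B^{(j)}\otimes f_C^{(i-j)}$$
are orthogonal and sum to $f_A$. For $i\ge1$ we have $v_0+\dots+v_i\in W_A(i)$, so $\operatorname{dist}^2(f_A,W_A(i))\le\sum_{j>i}\|v_j\|^2$. Treating the term $i=0$ separately gives
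$$\Phi_A\le e^{-2c_A}\sum_r\pi_r\Phi_B\Phi_C+\alpha\operatorname{dist}^2(f_A,U_A). \tag{5}$$

We have $\mu_A=e^{-2c_A}\sum_r\pi_r\mu_B\mu_C$, so $1-\mu_A\ge1-e^{-2\lambda\Delta_A}\ge\lambda\Delta_A$. By (4),
$$\operatorname{dist}^2(f_A,U_A)\le2\Delta_A+2(1-\mu_A)\le(3/\lambda)(1-\mu_A).$$
This squared distance is also at most $\mu_A$. Since $\min(\mu,1-\mu)\le2\mu(1-\mu)$, the last term of (5) is at most $\mu_A(1-\mu_A)/H$.

We claim that $\Phi_A\le\mu_A^{1-\ell/H}$ at height $\ell$. At height $0$ this is an equality. For the inductive step put $\beta=1-(\ell-1)/H\in(0,1]$. By concavity, the first term of (5) is at most $\mu_A^\beta$. Hence
$$\Phi_A\le\mu_A^\beta\Big(1+\frac{1-\mu_A}{H}\Big)\le\mu_A^{\beta-1/H}.$$
Thus $\Phi_A\le1$, and $\operatorname{dist}^2(f_A,W_A(s))\le(1+\alpha)^{-s}\le\xi^2$. $\square$

### 4.2 Envelopes

A small Euclidean error need not be small on the data, since $\mathbb P$ is arbitrary. We bridge this gap by fitting a distribution at every node.

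The *closure* $\bar Q$ of a family of distributions $(Q_A)$ equals $1$ at height $0$. At a node with $n_A$ splits, it is the distribution
$$\bar Q_A(r,y,y')=\tfrac12Q_A(r,y,y')+\frac{\bar Q_B(y)\,\bar Q_C(y')}{2n_A}.$$
In particular,
$$\bar Q_A\ge Q_A/2,\qquad \bar Q_A(r,y,y')\ge\bar Q_B(y)\,\bar Q_C(y')/(2n). \tag{6}$$

For an integer $a\ge1$, let $Y_A^a(x)$ be the union of the $x$-items of $A$ that have size at most $a$. It has at most $na$ elements and can be listed in time $\mathrm{poly}(n,a)$. By (1), $y\in Y^a_A(x)$ implies $y_B\in Y^a_B(x)$ for all $B\in y$. Define a measure of mass at most one by
$$\nu_A^a(y)=\mathbb P\big(y\in Y_A^a(x)\big)/(na).$$
To sample it, draw $x$ and a uniform index in $\{1,\dots,na\}$. Return the element of the list with that index, or nothing if the list is too short.

A closure $R$ is an *envelope for the spaces $(W_A)$ at ambiguity $a$* if
$$\int\frac{g^2}{R_A}\,d\nu_A^a\le12\|g\|^2\qquad\text{for all }A\text{ and }g\in W_A. \tag{7}$$
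We obtain one by applying (3) at every node, with $\Gamma$ the singleton or empty set just described, and taking the closure. If the bases are $w_A$, then $R_A\ge w_A/8$ and $R_A\ge|\phi|^2/(8\dim W_A)$.

**Proposition 4.3.** *Let $f$ be $\lambda$-damped and $s\ge s(\lambda,\xi)$. Let $R$ be an envelope for $(W_A(2s))$ at ambiguity $a$, and let $g_A$ be the projection of $f_A$ on $W_A(s)$. Suppose $b\ge8n$ and $b^{2H}\xi\le1$. With probability at least $1-24n^2a/b^2$ over $x$, all nodes $A$ and all $y\in Y_A^a(x)$ satisfy*
$$|g_A(y)|\le b\sqrt{R_A(y)},\qquad|f_A(y)-g_A(y)|\le b^{2H}\xi\sqrt{R_A(y)}.$$

*Proof.* Let $\tilde g_A=e^{-c_A}\bigoplus_r\sqrt{\pi_r}\,g_B\otimes g_C$, which lies in $W_A(2s)$. Proposition 4.2 gives $\|\tilde g_A-f_A\|\le2\xi$, so $\|\tilde g_A-g_A\|\le3\xi$. By (7) and Markov's inequality, each of the bounds
$$|g_A|\le b\sqrt{R_A},\qquad|\tilde g_A-g_A|\le3b\xi\sqrt{R_A}$$
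fails somewhere on $Y_A^a(x)$ with probability at most $12na/b^2$. Suppose that none fails.

We show by induction that $|f_A-g_A|\le e_\ell\sqrt{R_A}$ on $Y^a_A(x)$ at height $\ell$, where $e_\ell=b^{2\ell}\xi\le1$. At height $0$ we have $f_A=g_A$. At a point $(r,y,y')$, the inductive hypothesis and (6) give
$$|f_A-\tilde g_A|\le(2be_{\ell-1}+e_{\ell-1}^2)\sqrt{R_B(y)R_C(y')}\le3b\,e_{\ell-1}\sqrt{2nR_A}.$$
Adding the bound on $|\tilde g_A-g_A|$ completes the step, because $3+3\sqrt{2n}\le b$. $\square$

### 4.3 Learning the Reference Spaces

Fix $0<\epsilon\le1/2$ and a sufficiently large absolute constant $c_0$. Put
$$t=\lceil(c_0n/\epsilon)^4\rceil,\qquad k=\lceil5H\ln t\rceil,\qquad K=8Hk,$$
$$\lambda=\frac1{2K+1},\qquad\omega=(2e)^{-k},\qquad\xi=\omega^{4H+2},\qquad s=s(\lambda,\xi).$$
Let $U^0_A$ be the constants. For $\ell=1,\dots,H$, stage $\ell$ enlarges $U^{\ell-1}$ to $U^\ell$. Every estimate uses fresh samples.

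1. Form $W_A=W_A(2s)$ from $U^{\ell-1}$. Fit an envelope $R^\ell$ for these spaces at ambiguity $1$, with uniform bases.

2. For each $A$ of height $\ell$, estimate a vector $m_A\in W_A$ such that
$$\Big|\langle m_A,g\rangle-\int\frac{g}{\sqrt{R^\ell_A}}\,d\nu_A^1\Big|\le\omega\|g\|\qquad\text{for all }g\in W_A. \tag{8}$$
A sample average of $\phi/\sqrt{R_A^\ell}$ suffices, since this vector has norm at most $\sqrt{8\dim W_A}$. By (7), $\|m_A\|\le\sqrt{12}+\omega\le4$.

3. For each such $A$ and each $B$ below it, the elements of $Z_A$ that contain $B$ form a product of $Z_B$ with a set of remainders. Restrict $m_A$ to them and view it as a matrix $M_{A,B}$ with rows indexed by $Z_B$. Add to $U_B$ all left singular vectors with singular value greater than $\omega/n$.

Each matrix contributes at most $16n^2/\omega^2$ vectors, so we may take $T=17n^3/\omega^2$ throughout. From now on we condition on the success of all fits and estimates. This event does not involve $\theta$.

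Write $\Delta^\ell$ and $V^\ell$ for defects relative to $U^\ell$; they decrease with $\ell$. The next result says that each stage halves the defect of an unambiguous fragment, unless $\theta$ is far worse than the envelope on that fragment.

**Proposition 4.4.** *Fix a positive $\theta$. With probability at least $1-1/t$ over $x$, the following hold for every node $A$ of height $\ell\ge1$ and every $y\in Y_A^1(x)$ with $V^{\ell-1}(y)\le2K+1$:*

*(i) $p_A(y)\le t^3R_A^\ell(y)$;*

*(ii) if $V^\ell(y)>K$, then $p_A(y)\le t^{-5H}R_A^\ell(y)$.*

For $j<\ell$, let $V_j^\ell(y)$ be the contribution to $V^\ell(y)$ of the nodes of height $j$. Let $f_B=u_Be^{-\lambda V^{\ell-1}}$. The proof uses the nonnegative test function
$$F=f_A\cdot\big(1-e^{-V_j^\ell/(8k)}\big)^k.$$

**Lemma 4.5.** $|\langle m_A,F\rangle|\le5\omega$.

*Proof.* Describe an element of $Z_A$ by its splits $\tau$ above height $j$ and its parts at the nodes $B_1,B_2,\dots$ of height $j$ that $\tau$ selects. Then
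$$F=\bigoplus_\tau a_\tau\bigotimes_if_{B_i},\qquad0\le a_\tau\le\sqrt{p_A(\tau)}\,\Big(\frac{v_\tau}{8k}\Big)^k,\qquad v_\tau=\sum_i\Delta^\ell_{B_i},$$
and also $a_\tau\le\sqrt{p_A(\tau)}$. Let $\Pi_B$ be the projection on $U_B^\ell$. Obtain $F'$ from $F$ by replacing every $f_{B_i}$ with $\Pi_{B_i}f_{B_i}$.

Make these replacements one position at a time. This writes $F-F'$ as a sum of at most $n$ vectors $(f_B-\Pi_Bf_B)\otimes\zeta_B$, one for each node $B$ of height $j$. Here $\zeta_B$ is a function of the remainder, of norm at most one. The vector $f_B-\Pi_Bf_B$ is orthogonal to the singular vectors added in step 3, so each term has inner product at most $\omega/n$ with $m_A$ in absolute value. Hence $|\langle m_A,F-F'\rangle|\le\omega$.

By (4),
$$\Delta^\ell_B\le2\|u_B-f_B\|^2+2\|f_B-\Pi_Bf_B\|^2\le2\big(1-\|\Pi_Bf_B\|^2\big).$$
Thus $\|\Pi_Bf_B\|\le e^{-\Delta_B^\ell/4}$. Since $\sum_\tau p_A(\tau)=1$,
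$$\|F'\|\le\max_{v\ge0}\Big(\frac v{8k}\Big)^ke^{-v/4}=\omega.$$
The lemma follows from $\|m_A\|\le4$. $\square$

*Proof of Proposition 4.4.* Write $R=R^\ell_A$. If $V^{\ell-1}(y)\le2K+1$, then $u_A(y)\le ef_A(y)$. Proposition 4.3 with $b=t$ then gives $u_A(y)\le e(t+1)\sqrt{R(y)}$. So (i) fails with probability at most $24n^2/t^2$ per stage.

For (ii), fix $A$ and $j$, and let $g$ be the projection of $F$ on $W_A(s)$. Note that $\|g\|\le1$. By the binomial theorem, $F$ is a combination of the $A$-components of $k+1$ families that are $\lambda$-damped relative to $U^{\ell-1}$. The absolute values of the coefficients sum to $2^k$. Hence $\|F-g\|\le2^k\xi\le\omega/4$.

Apply Proposition 4.3 to these families with $b=\omega^{-2}$. It fails for a set of strings of probability at most $24n^2(k+1)\omega^4\le\omega^2/12$. Let $\nu'$ be the part of $\nu=\nu_A^1$ contributed by the other strings. On its support, $|F-g|\le2^k\omega^2\sqrt R\le\omega\sqrt R$. The measure $\nu-\nu'$ has mass at most $\omega^2/12$, so (7) and Cauchy–Schwarz give $\int|g|/\sqrt R\,d(\nu-\nu')\le\omega$. By (8) and Lemma 4.5,
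$$\int\frac F{\sqrt R}\,d\nu'\le\int\frac g{\sqrt R}\,d\nu+2\omega\le\langle m_A,g\rangle+3\omega\le\langle m_A,F\rangle+4\omega\le9\omega.$$

Suppose $y$ violates (ii). Since $K=8Hk$ and $\Delta^\ell_A\le1$, some $j<\ell$ has $V_j^\ell(y)>8k$. For that $j$,
$$F(y)\ge e^{-1}2^{-k}t^{-5H/2}\sqrt{R(y)}.$$
By Markov's inequality, such elements have $\nu'$-mass at most $9e\cdot e^{-k}t^{5H/2}\le25/t^2$. The probability that $Y_A^1(x)$ contains one is therefore at most $25n/t^2+\omega^2\le26n/t^2$. Summing over stages and over pairs $(A,j)$ bounds the total failure probability by $50n^3/t^2\le1/t$. $\square$

## 5 Computational Complexity Results

We now pass from unambiguous fragments to whole derivations. Fix an integer $d\ge2$. From here on, the reference spaces are $U^H$ and $V=V^H$. Let $R^*$ be the closure of the family that assigns $R_A^\ell$ to each node $A$ of height $\ell\ge1$.

### 5.1 Items of Bounded Ambiguity

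Put $K'=44HK\log_2d$. The dependence on $d$ is only logarithmic, because few disjoint parts of a derivation can be ambiguous.

**Proposition 5.1.** *If $x$ satisfies the conclusion of Proposition 4.4, then every $y\in Y_A^d(x)$ has $V(y)\le K'$ or $p_A(y)\le t^{-2}R_A^*(y)$.*

*Proof.* Mark a node $B\in y$ of height $\ell\ge1$ if $\mathrm{amb}(y_B)>1$ or $V^{\ell-1}(y_B)>2K+1$. The *skeleton* consists of the marked nodes and their ancestors in $y$. The *frontier* consists of the maximal nodes of $y$ outside the skeleton.

Among the minimal skeleton nodes, let $i_1$ be ambiguous and $i_2$ unambiguous. By (1), $i_1\le\log_2d$. The skeleton has $J\le H(i_1+i_2)$ nodes, and the frontier has $J+1$.

Frontier nodes are unmarked. By Proposition 4.4(i) and (6), each satisfies $p_B(y_B)\le2t^3R^*_B(y_B)$; this is trivial at height $0$. An unambiguous minimal skeleton node of height $\ell$ has $V^{\ell-1}>2K+1$, so one of its children has $V^{\ell-1}>K$. That child is a frontier node of height $\ell-1$, and Proposition 4.4(ii) applies to it.

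Now $p_A(y)$ is at most the product of $p_B(y_B)$ over the frontier. Applying (6) at each skeleton node gives
$$\frac{p_A(y)}{R_A^*(y)}\le(2n)^J(2t^3)^{J+1}t^{-5Hi_2}\le t^{\,4Hi_1+4-Hi_2}.$$
If $i_2\ge4i_1+6$, this is at most $t^{-2}$. Otherwise $J\le10H\log_2d$, and $V(y)\le J+(J+1)(2K+1)\le K'$. $\square$

Put
$$k'=\lceil H\ln(td)\rceil,\qquad\lambda'=\frac{k'}{20K'}\le\frac12,\qquad\xi'=9^{-k'}(td)^{-2H-1},\qquad s'=\max\{s,s(\lambda',\xi')\}.$$
The algorithm forms $W_A=W_A(2s')$ and fits an envelope $R$ for these spaces at ambiguity $d$, with bases $R_A^*$. Thus $R_A\ge R_A^*/8$. Following the bases back to the uniform distribution gives $R_S\ge e^{-n}/128$.

**Proposition 5.2.** *For every positive $\theta$ there are $g_A\in W_A$ with $\|g_A\|\le1$ such that, with probability at least $1-2/t$ over $x$,*
$$p_A(y)\le(1+4/t)\big(g_A(y)^2+R_A(y)/t\big)\qquad\text{for all }A\text{ and }y\in Y_A^d(x). \tag{9}$$

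*Proof.* Let $\chi=e^{-V/(20K')}$ and
$$F_A=u_A\sum_{i=k'}^{2k'}\binom{2k'}i\chi^i(1-\chi)^{2k'-i}.$$
The sum is a binomial tail probability, so $0\le F_A\le u_A$. Where $V\le K'$, we have $1-\chi\le1/20$, and the sum is at least $1-4^{k'}20^{-k'}\ge1-1/t$. Let $g_A$ be the projection of $F_A$ on $W_A(s')$.

Expanding the sum writes $F$ as a combination of the $\lambda'$-damped families $u\chi^i$, for $k'\le i\le2k'$. The absolute values of the coefficients sum to at most $9^{k'}$. Proposition 4.3 with $b=td$ gives $|F_A-g_A|\le\sqrt{R_A}/t$ on every $Y_A^d(x)$, except with probability $24n^2(k'+1)/(t^2d)\le1/t$.

Now apply Proposition 5.1. If $p_A(y)\le t^{-2}R_A^*(y)$, then $p_A(y)\le R_A(y)/t$. Otherwise $V(y)\le K'$, and Cauchy–Schwarz gives
$$(1-1/t)^2\,p_A\le\big(|g_A|+\sqrt{R_A}/t\big)^2\le(1+1/t)\big(g_A^2+R_A/t\big)$$
at $y$. Both cases imply (9). $\square$

### 5.2 The General Case

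The algorithm ends with two more uses of Lemma 3.1, on the spaces $W_A$ with bases $R_A$.

- Fit $q_\star$ at the root with $\rho=2/t$ and $\eta=1/t$. Here $\Gamma=D_x$ if $|D_x|\le d$, and $\Gamma$ is empty otherwise.
- At every node, fit $q_A$ satisfying (3). Here $\Gamma$ is each $x$-item of $A$ of size at most $d$ with probability $1/n$, and is empty otherwise.

The output is $\hat h=(1-1/t)\,q_\star+\bar q_S/t$, where $\bar q$ is the closure of $(q_A)$.

**Theorem 5.3.** *Let $G$ and $\mathbb P$ be as in §2. Let $d\ge2$ be an integer, and let $0<\epsilon,\delta\le1/2$. With probability at least $1-\delta$, the excess risk of $\hat h$ is at most*
$$\epsilon+O\big(\log L\cdot\log(NL/\epsilon)\big)\cdot\mathbb E\Big[\log_d|D_x|\cdot\mathbf 1\{|D_x|>d\}\Big].$$
*The time to learn $\hat h$, and to compute $\hat h(x)$ for any string $x$, is at most*
$$(NLd/\epsilon)^{O(\log^9(NL/\epsilon))}\cdot\mathrm{poly}(\log(2/\delta)).$$

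*Proof.* Divide $\delta$ among the polynomially many fits and estimates, and condition on their success. Fix a positive $\theta$. Since $h_\theta\le p_S$, it suffices to bound $\mathbb E\ln(p_S(x)/\hat h(x))$.

*Strings with $|D_x|\le d$.* The class from which $q_\star$ is chosen contains a distribution $q'\ge(1-2/t)(g_S^2+R_S/t)$. If $x$ satisfies (9), then $\ln(p_S(x)/q'(x))\le7/t$. Every member of the class is at least $R_S/t$, so this logarithm is always at most $n+\ln(128t)$. By (2) and $\hat h\ge(1-1/t)q_\star$, these strings contribute $O((n+\ln t)/t)$.

*Strings with $|D_x|>d$.* By (3) and Markov's inequality, with probability at least $1-6n^2/t$, every $x$-item $I$ of size at most $d$, at every node $A$, satisfies $g_A^2(I)\le t\,q_A(I)$. If (9) also holds, then $q_A\ge R_A/4$ gives
$$p_A(I)\le3t\,q_A(I)\le6t\,\bar q_A(I).$$
For such $x$, we claim that every $x$-item $I$ at height $\ell$ satisfies
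$$p_A(I)\le6t\,(12nt)^{\ell\lfloor\log_d|I|\rfloor}\,\bar q_A(I).$$
We have shown this for $|I|\le d$. A larger item is a disjoint union of sets $\{r\}\times I'\times I''$ with $|I'||I''|\le|I|$. By induction and (6), the ratio of the $p_A$-mass to the $\bar q_A$-mass of each such set is at most
$$2n\,(6t)^2\,(12nt)^{(\ell-1)\lfloor\log_d|I|\rfloor}.$$
Since $\lfloor\log_d|I|\rfloor\ge1$, the claim follows. Taking $I=D_x$ and using $\hat h\ge\bar q_S/t$ gives
$$\ln\frac{p_S(x)}{\hat h(x)}\le5H\ln t\cdot\log_d|D_x|.$$
The remaining strings have probability at most $(2+6n^2)/t$, and each costs at most $n+\ln(256t)$. All the error terms together are $O(n^2(n+\ln t)/t)$, which is at most $\epsilon$ when $c_0$ is large.

*Dimensions.* We have $\ln(3nT)=O(H\ln t)$, $s=O(H^5\ln^2t)$ and $s(\lambda',\xi')=O(HK')=O(H^4\ln t\ln d)$. By Proposition 4.1, every space we use has dimension at most
$$D=(td)^{O(H^7\ln^2t)}.$$
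It remains to carry out the linear algebra in time $\mathrm{poly}(n,D)$, although the sets $Z_A$ are exponentially large.

*Representation.* At every stage, and in §5.1, we have $W_A\subseteq\bigoplus_rW_B\otimes W_C$. To see this, it suffices to check that $U_A$ lies in the right-hand side, which is true of the constants. If the inclusions hold at one stage, then every column of $M_{A,B}$ lies in $W_B$, and so does every new singular vector. The spaces only grow from stage to stage, so the inclusions persist.

We can therefore store an orthonormal basis of $W_A$ by its coordinates in the children's product bases, using at most $nD^3$ numbers. New bases, and the coordinates of old bases in them, are computed bottom-up by Gram–Schmidt. The matrices $M_{A,B}M_{A,B}^\top$ are computed top-down, starting from $m_Am_A^\top$. The matrix at a child is the sum, over the splits that select it, of the partial trace of the corresponding diagonal block of the parent's matrix.

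Basis functions are evaluated bottom-up. By Lemma 2.1(c), so are the matrices $\sum_{y\in I}\phi(y)\phi(y)^\top$ and the masses that closures give to $x$-items $I$. This computes $\hat h(x)$ without listing $D_x$. $\square$

**Corollary 5.4.** *Fix the confidence $\delta$.*

*(a) Under the derivational condition $|D_x|\le d$, excess risk $\epsilon$ is achievable in time $(NLd/\epsilon)^{O(\log^9(NL/\epsilon))}$.*

*(b) With no condition on ambiguity, and for every $0<\gamma\le1$, excess risk $\epsilon+\gamma\,\mathbb E\ln|D_x|$ is achievable in time $\exp\big(O(\gamma^{-1}\log^{11}(NL/\epsilon))\big)$.*

*Proof.* In (a), the expectation in Theorem 5.3 vanishes. In (b), take $\ln d$ to be a sufficiently large multiple of $\gamma^{-1}\log L\,\log(NL/\epsilon)$. $\square$

### 5.3 Lower Bounds

Learning parity with noise (LPN) in dimension $M$ asks us to distinguish uniform pairs $(v,c)\in\{0,1\}^M\times\{0,1\}$ from pairs in which $c$ is a hidden parity of $v$, flipped with probability $1/10$. The best known running time is $2^{O(M/\log M)}$ [3]. The next reduction is a block version of the one in [14].

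**Proposition 5.5.** *For all positive integers $i,j,m$ there is a grammar with $N=O(j2^i+m)$ and $L=O(jm)$ in which every string has $2^{jm}$ derivations, with the following property. Any learner that achieves excess risk $m/100$ with probability $2/3$ solves LPN in dimension $ij$, with polynomial overhead.*

*Proof.* A string consists of $m$ blocks, each generated from $X_{1,0}$. The rules are $X_{l,b}\to a\,X_{l+1,b'}$ for $l\le j$, $a\in\{0,1\}^i$ and $b,b'\in\{0,1\}$, together with $X_{j+1,b}\to0\mid1$. Each block has $2^j$ derivations and encodes one pair $(v,c)$. Letting $b$ track the partial parity shows that the grammar can generate $m$ independent LPN examples.

Let $\mathbb U$ be the uniform distribution on these strings. Run the learner, draw $J=10^4$ fresh strings, and accept if the product of $\hat h(x)/\mathbb U(x)$ over them exceeds $10$. Under $\mathbb U$, Markov's inequality bounds the acceptance probability by $1/10$.

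Under the LPN distribution $\mathbb P$, the quantity $\sum\ln(\mathbb P(x)/\mathbb U(x))$ is a sum of $Jm$ independent terms with mean above $0.36$ and variance below $1/2$. It exceeds $0.3Jm$ with probability at least $0.98$. If the learner succeeded, the positive part of $\sum\ln(\mathbb P(x)/\hat h(x))$ has mean at most $Jm/100+1$. It is then below $0.2Jm$ with probability at least $0.94$. So the test accepts with probability at least $0.6$. $\square$

Suppose that LPN requires time $2^{\Omega(M/\log M)}$. Three choices of parameters give the following.

- With $m=1$ and $i=j$, ambiguity at most $N$ already requires time $N^{\Omega(\log N/\log\log N)}$. Polynomial time is therefore impossible under polynomial ambiguity.
- With $m=i=1$, ambiguity $d$ requires time $\exp(\Omega(\log d/\log\log d))$.
- With $i=1$ and $j=\lfloor1/(200\gamma)\rfloor$, the guarantee of Corollary 5.4(b) for $\epsilon=1/200$ requires time $\exp(\Omega(\gamma^{-1}/\log(1/\gamma)))$ as $\gamma\to0$.

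Thus both exponents in Corollary 5.4 are optimal up to polylogarithmic factors. Finally, a satisfiability reduction in the spirit of [6] shows that the learner must be allowed to leave the grammar's family.

**Proposition 5.6.** *It is NP-hard to find parameters $\theta$ with excess risk at most $1/20$, even when $\mathbb P$ is given explicitly and $|D_x|\le3$.*

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most $9/10$ of the clauses can be satisfied [11]. Given a formula with $m$ clauses, introduce rules $X_i\to a\mid aa$ for each variable, and a terminal $c$ for each clause. Add $S\to c\,X_i\,aa$ if variable $i$ occurs positively in $c$, and $S\to c\,X_i\,a$ if it occurs negatively. Let $\mathbb P$ be uniform on the strings $caaa$, each of which has at most three derivations.

A satisfying assignment gives risk $\ln m$. Conversely, given $\theta$, set variable $i$ to true when $X_i\to a$ has probability above $1/2$. Let $w_c$ be the total probability of the rules for clause $c$. Then $h_\theta(caaa)\le w_c$, and $h_\theta(caaa)\le w_c/2$ if $c$ is unsatisfied. Since $\sum_cw_c=1$, in the second case every $\theta$ has risk at least $\ln m+(\ln2)/10>\ln m+1/20$. $\square$

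## 6 Discussion

Table 1 summarizes the trade-off.

| ambiguity | excess risk | time that suffices | time required |
|---|---|---|---|
| polynomial | $\epsilon$ | quasi-polynomial | superpolynomial |
| at most $d$ | $\epsilon$ | $\exp(\tilde O(\log d))$ | $\exp(\tilde\Omega(\log d))$ |
| arbitrary | $\epsilon+\gamma\,\mathbb E\ln\lvert D_x\rvert$ | $\exp(\tilde O(1/\gamma))$ | $\exp(\tilde\Omega(1/\gamma))$ |

Table 1: Time against ambiguity. Tildes hide factors polylogarithmic in $NL/\epsilon$. The last column assumes the hardness of LPN stated in §5.3.

In [5], the quantity $\log d$ multiplies the sample size, and the bound becomes trivial without the derivational condition. Here $\log d$ is the exponent of the running time, up to polylogarithmic factors, and $d$ is a budget that the user chooses. Only strings whose ambiguity exceeds the budget add to the risk. The bound depends on the ambiguity of the strings that actually occur, rather than on the worst string of the grammar.

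A mixture of $d$ unambiguous grammars has ambiguity at most $d$, even when their rules differ. Corollary 5.4(a) therefore learns such mixtures agnostically in quasi-polynomial time. For mixtures of product distributions, this improves on the running time in [4] once $d$ exceeds a polylogarithm of $L/\epsilon$. It does not conflict with the statistical query lower bound of [4], which concerns errors exponentially small in $\sqrt d$.

The result has limits. The polylogarithmic exponent is far too large for practical use, and our bound on the sample size is the same as our bound on the time. The guarantee concerns the probabilities of strings, and does not imply recovery of parameters or parse trees. Our lower bounds also leave open whether constant ambiguity permits polynomial time.

## 7 Conclusion

For any context-free grammar and any distribution over strings of bounded derivation length, the time needed to compete with the best parameters under the log-loss is controlled by ambiguity. Unambiguous fragments determine reference spaces, these generate convex classes that cover every competitive parameter vector, and empirical risk minimization over those classes gives the learner. Assuming that LPN is as hard as it now appears, the resulting trade-off between time and risk is optimal up to polylogarithmic factors in the exponent.

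## References

[1] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.

[2] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.

[3] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *Proc. of STOC*, 2019.

[5] S. B. Cohen and N. A. Smith. Empirical risk minimization with approximations of probabilistic grammars. In *Proc. of NIPS*, 2010.

[6] S. B. Cohen and N. A. Smith. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3):479–526, 2012.

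[7] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 1, 2010.

[8] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5), 2008.

[9] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.

[10] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4), 2010.

[11] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

[12] D. Hsu, S. Kakade, and P. Liang. Identifiability and unmixing of latent parse trees. In *Proc. of NIPS*, 2012.

[13] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.

[14] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. of STOC*, 1994.

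[15] J. Q. Li and A. Barron. Mixture density estimation. In *Proc. of NIPS*, 1999.

[16] J. T. Parley, F. Cagnetta, and M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

[17] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

[18] A. Rudi and C. Ciliberto. PSD representations for effective probability models. In *Proc. of NeurIPS*, 2021.

[19] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. of STOC*, 2018.

[20] D. N. Tuan and D. Q. Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[21] L. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4), 1983.
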